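# A Square-Root Curse of Dimensionality in Causal Panel Models with Neural Network Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counterfactual imputation in an $N\times T$ panel where each unit responds to a $K$-dimensional latent factor through its own one-hidden-layer network of Barron index $\beta$. For $N\asymp T$, existing guarantees give mean squared error $N^{-e}$ with $e$ of order $\beta/K$. We construct a polynomial-time estimator that attains $e=\sqrt{\beta/K}-2\beta/K$, up to logarithms. It is a semidefinite program that clusters tuples of periods. It allows covariate effects and unknown heteroskedastic noise, and it does not require the factors to be identifiable. Conversely, no polynomial estimator of degree up to a small power of $N$ has an exponent above $(1+o(1))\sqrt{2\beta/K}$ as $K$ grows, even if the factors are pervasive. Without computational constraints, $e=1/2$ is attainable for every $K$. Judged by the low-degree benchmark, the curse of the latent dimension is therefore computational, and the best efficient exponent has order $K^{-1/2}$.

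## 1 Introduction

Most panel estimators of treatment effects work by imputing the outcomes that treated units would have had without treatment. Synthetic control (Abadie et al., 2010) and matrix completion (Athey et al., 2021) justify the imputation by a linear factor model. Zhou, Han and Yu (2025), building on Xiu and Shen (2024), proposed the richer model

$$
Y_{it}(0)=\mu_{it}+\varepsilon_{it},\qquad \mu_{it}=\phi_i(F_t)+g_t(X_i). \tag{1}
$$

Here $F_t\in\mathbb R^K$ is latent, $X_i\in\mathbb R^P$ is observed, and every unit has its own loading function $\phi_i$. Their estimator, CoDEAL, fits an autoencoder with one decoder network per unit.

Their error bound contains the term $T^{-2\beta/(2\beta+K)}$, whose exponent decays like $1/K$. For general Hölder loadings this cannot be avoided (Stone, 1982), and in square panels low-rank methods already achieve exponents of that order. The usual reason for fitting networks is that they escape this curse when the target is itself a network of bounded norm (Barron, 1993, 1994). Two questions follow. Does the advantage survive when the inputs of the networks are latent? Can it be obtained without the global minimizer of a nonconvex objective, which the existing theory assumes?

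Our contributions are the following.

- **A polynomial-time estimator beyond the $1/K$ exponent.** The tuple-clustering relaxation (TCR) has risk at most $(NT)^{\beta/K}\exp\{-\sqrt{(\beta/K)\log N\log T}\}$, up to logarithms.
- **A lower bound of the same order.** Low-degree polynomial estimators have risk at least $\exp\{-(1+o(1))\sqrt{(2\beta/K)\log N\log T}\}$. This holds even under the pervasiveness condition of Zhou et al. (2025).
- **Benchmarks on both sides.** A globally optimized autoencoder has a dimension-free rate, while synthetic control and matching cannot beat the exponent $2\beta/K$. A second hidden layer restores the $1/K$ curse for low-degree estimators.

For $N\asymp T$ and risk $N^{-e+o(1)}$, the results compare as follows.

| Estimator | Exponent $e$ | Source |
|---|---|---|
| Guarantee for CoDEAL | $\le 2\beta/(2\beta+K)$ | Zhou et al. (2025) |
| Any vertical or horizontal regression | $\le 2\beta/K$ | Proposition 2 |
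| TCR, in polynomial time | $\ge\sqrt{\beta/K}-2\beta/K$ | Theorem 1 |
| Any low-degree polynomial | $\le(1+O(K^{-1/4}))\sqrt{2\beta/K}$ | Theorem 2 |
| Globally optimized autoencoder | $\ge 1/2$ | Proposition 1 |

**Related Work.** **(a) Nonlinear factor models.** Xu (2018) and Xiang et al. (2021) analyze low-rank approximation of smooth latent structure. Feng (2023) develops local principal components, and Deaner et al. (2025) match units on their outcome histories. These approaches rely on smoothness, so their exponents decay like $1/K$. Athey and Imbens (2025) prove identification under latent overlap, a version of which we assume. Mendes et al. (2026) exhibit a solvable model in which autoencoders detect structure that principal components miss. We know of no earlier efficient estimator with an exponent of larger order than $1/K$ for arbitrary Barron loadings.

**(b) Convex relaxations and computational limits.** TCR combines the $k$-means relaxation of Peng and Wei (2007) with the moment relaxation of Lasserre (2001). Bounding prediction error by certifying that noise is uncorrelated with a relaxed model follows Barak and Moitra (2016). The use of short additive relations among noisy samples goes back to Blum et al. (2003). Tensor methods for mixtures (Li and Liu, 2021) take powers of a single observation, whereas we multiply different periods within a unit.

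Our lower bound uses the cumulant inequality of Schramm and Wein (2022). Low-degree barriers are known for graphons (Luo and Gao, 2023) and Gaussian mixtures (Carpentier and Verzelen, 2026a,b), where the hard instances consist of clusters. Ours is a code built from power sums, in the tradition of Bose and Chowla (1962) and Alon et al. (1986).

## 2 Methodology

### 2.1 Problem Setup

**Treatment Design.** Write $[n]=\{1,\dots,n\}$. In the four-block design, the donors $i\le N_1$ are never treated. The other units are treated in the $T_2=T-T_1$ periods $t>T_1$. Let $\mathcal D\ne\emptyset$ be the set of treated cells. We observe $Y_{it}=Y_{it}(0)$ outside $\mathcal D$ and $Y_{it}=Y_{it}(0)+\tau_{it}$ on $\mathcal D$, where the effects $\tau_{it}$ are unrestricted. The goal is to estimate $\mu_{it}$ on $\mathcal D$ from the untreated outcomes and the covariates.

Throughout, $F_t\in[-1,1]^K$ and $X_i\in[-1,1]^P$. The quantities $\beta,K,P$ are fixed as the panel grows. We take $N_1\asymp N$, $T_1\asymp T$ and $T^{1/a}\le N\le T^a$ for a constant $a\ge1$.

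**Network Loadings.** We use a tail version of Barron's spectral condition.

**Definition 1 (Barron class).** For $\beta>0$, the class $\mathcal B_d^\beta$ consists of the functions

$$
\phi(x)=\int\cos(\langle\omega,x\rangle+\theta)\,\nu(d\omega,d\theta),\qquad x\in[-1,1]^d,
$$

where $\nu$ is a nonnegative measure on $\mathbb R^d\times[0,2\pi]$ of mass at most one, with $\nu(\|\omega\|>R)\le R^{-\beta}$ for all $R\ge1$.

**Remark 1 (Examples).** Up to a constant multiple, $\mathcal B_d^1$ contains every ReLU network $\sum_kc_k(\langle w_k,x\rangle-b_k)_+$ with $\|w_k\|_1\le1$, $|b_k|\le1$ and $\sum_k|c_k|\le1$, whatever its width. Indeed, on a bounded interval a ReLU agrees with a compactly supported piecewise linear function, whose Fourier transform decays quadratically. On a bounded domain, the linear, sine, polynomial and ReLU designs simulated by Zhou et al. (2025) all lie in multiples of $\mathcal B_K^1$.

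**Why Comparing Periods Fails.** Resolving frequency $R$ divides the factor space into about $R^K$ cells. Once $R^K\gg T$, a typical period may have no neighbor in its cell. Methods that compare single periods therefore stop at $R\approx T^{1/K}$, which leaves squared error $T^{-2\beta/K}$.

### 2.2 Tuple-Clustering Relaxation (TCR) for Panel Data Models

For a sinusoid $u_t=\cos(\langle\omega,F_t\rangle+\theta)$, the product $u_{t_1}\cdots u_{t_r}$ is an average of functions of the signed sums $\pm F_{t_1}\pm\dots\pm F_{t_r}$. These sums still occupy only $O(R^K)$ cells, while there are $T^r$ tuples. Hence tuples have many neighbors as soon as $r$ exceeds $K\log R/\log T$, and the neighborhoods are shared by all units.

Comparing two tuples multiplies $2r$ outcomes and averages over $N$ units, which detects amplitudes down to $N^{-1/(4r)}$. Balancing this level against the amplitude $R^{-\beta}$ produces the square root.

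#### 2.2.1 TCR in Four-Block Design

We first describe a denoiser for a complete $N\times T$ array. Put $J=\lceil\beta^{-1}\log_2N\rceil$. Let $\mathcal N_d$ be a $1/N$-net, in $\ell_1$ and of size $N^{O(1)}$, of $\{\omega\in\mathbb R^d:\|\omega\|\le2^J\}\times[0,2\pi]$.

**Modeling Covariate Effects.** Let $\mathcal G$ be the set of matrices each of whose columns lies in the convex hull of zero and the vectors $(\cos(\langle\omega,X_i\rangle+\theta))_{i\le N}$, $(\omega,\theta)\in\mathcal N_P$.

**Modeling Factor Effects.** A *pseudo-expectation of degree $2r$* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2r$ in $u\in\mathbb R^T$, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}f^2\ge0$ whenever $\deg f\le r$. We also require that it maps every monomial into $[-1,1]$. These are semidefinite constraints, and every distribution on $[-1,1]^T$ satisfies them.

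**Definition 2 (Relaxed factor class).** For $R\ge1$ and an integer $r\ge1$, a matrix $M\in\mathbb R^{N\times T}$ belongs to $\mathcal K(R,r)$ if there are a symmetric matrix $Q$ indexed by $[T]^r$ and pseudo-expectations $\widetilde{\mathbb E}_1,\dots,\widetilde{\mathbb E}_N$ of degree $2r$ such that

$$
Q\succeq0,\qquad Q\ge0\ \text{entrywise},\qquad Q\mathbf 1=\mathbf 1,\qquad \operatorname{tr}Q\le(2rR)^K, \tag{2}
$$

$$
M_{i\cdot}=\widetilde{\mathbb E}_i\,u,\qquad \widetilde{\mathbb E}_i\big[u^{\otimes r}(u^{\otimes r})^\top\big]\preceq3T^rQ\qquad(i\in[N]). \tag{3}
$$

The matrix $Q$ is a fractional clustering of tuples and plays the role of the shared encoder. The functional $\widetilde{\mathbb E}_i$ plays the role of the decoder of unit $i$.

**Algorithm 1 (Denoising a complete array).**

1. For $j=0,\dots,J$, set $r_j=\lceil\log(2^{jK}N)/\log T\rceil$.
2. Form the convex set $\mathcal M=\mathcal G+\sum_{j=0}^J2^{-(j-1)\beta}\,\mathcal K(2^j,r_j)$.
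3. Return $\widehat M\in\mathcal M$ that minimizes $\|Y-M\|_F^2$ up to an additive error of one.

**Algorithm 2 (TCR for a treated cell $(i,t)$).**

1. Take the subpanel with rows $[N_1]\cup\{i\}$ and columns $[T_1]\cup\{t\}$.
2. Set its $(i,t)$ entry to zero. Multiply every other entry independently by $0$ or $2$, with equal probability.
3. Permute the rows, with their covariates, and the columns uniformly at random. Run Algorithm 1 with the dimensions of the subpanel.
4. Return the fitted value of cell $(i,t)$ as $\widehat Y_{it}(0)$.

#### 2.2.2 TCR in Staggered Adoption Design

Under staggered adoption, take the never-treated units as donors and the periods before the first adoption as $[T_1]$. Algorithm 2 then applies to every treated cell. Its guarantee is unchanged if the assumptions below hold conditionally on the adoption dates.

### 2.3 Theoretical Properties

Call $U_i=(\phi_i,X_i)$ and $V_t=(F_t,g_t)$ the *types* of unit $i$ and period $t$.

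**Assumption 1 (Networks).** Every $\phi_i$ lies in $\mathcal B_K^\beta$, and every $g_t$ lies in $\mathcal B_P^\beta$.

**Assumption 2 (Noise).** Given all types, the $\varepsilon_{it}$ are independent and centered, with sub-Gaussian norms at most a constant $\sigma\ge2$. The law of $\varepsilon_{it}$ is an arbitrary function of $(U_i,V_t)$.

**Assumption 3 (Latent overlap).** The types are independent. Donor types have a common law $\Pi$, and pre-treatment period types have a common law $\Xi$. For some $\kappa\ge1$, each treated unit has a law bounded by $\kappa\Pi$, and each post-treatment period has a law bounded by $\kappa\Xi$.

The laws $\Pi$ and $\Xi$ are unknown and otherwise arbitrary. No eigenvalue, injectivity or density condition is imposed. Define

$$
\mathcal R(\widehat Y)=\sup\ \max_{(i,t)\in\mathcal D}\mathbb E\big(\widehat Y_{it}(0)-\mu_{it}\big)^2,
$$

where the supremum is over all models satisfying Assumptions 1–3.

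**Theorem 1.** *TCR runs in time polynomial in $NT$ and satisfies*

$$
\mathcal R(\widehat Y)\le C\kappa^2\gamma\log^2(NT),\qquad
\gamma=(NT)^{\beta/K}\exp\Big\{-\sqrt{\tfrac{\beta}{K}\log N\log T}\Big\},
$$

*where $C$ does not depend on $N$, $T$ or $\kappa$.*

The covariate dimension $P$ does not enter $\gamma$. The proof also bounds the average error of Algorithm 1 by $C\gamma\log^2(NT)$ for every deterministic factor path, without Assumption 3.

Let $\widehat\tau_i=T_2^{-1}\sum_{t>T_1}(Y_{it}-\widehat Y_{it}(0))$. By Jensen's inequality, it estimates the unit's average effect $T_2^{-1}\sum_{t>T_1}\tau_{it}$ with mean squared error $O(\kappa^2\gamma\log^2(NT)+1/T_2)$.

An estimator has *degree at most $D$* if each $\widehat Y_{it}(0)$ is a polynomial of degree at most $D$ in the untreated outcomes. Its coefficients may depend on the covariates and on independent randomness. Failure at degrees well above $\log N$ is standard evidence of computational hardness.

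We call the factors *pervasive* if $\rho^\star(M^\star(\phi_1(x),\dots,\phi_N(x))^\top)=x$ for all $x$. Here $M^\star\in\mathbb R^{K\times N}$ has order $N$ nonzero entries, each $O(1/N)$, and $\rho^\star$ is Lipschitz and $\beta$-Hölder with bounded constants. This is Assumption 3 of Zhou et al. (2025) at full strength.

**Theorem 2.** *There are $K_*$ and $C_*$, depending only on $\beta$ and $a$, with the following property. For each $K\ge K_*$ there is $c>0$ such that, for all large $T$, every estimator of degree at most $T^c$ satisfies*

$$
\mathcal R(\widehat Y)\ge\exp\Big\{-\big(1+C_*K^{-1/4}\big)\sqrt{\tfrac{2\beta}{K}\log N\log T}\Big\}.
$$

*The bound already holds over models with standard Gaussian noise, $g_t=0$, $\kappa=1$, and factors that are pervasive with probability tending to one.*

**Remark 2 (ReLU networks).** By Taylor's formula, a sinusoid of amplitude $A$ and frequency $\omega$ is a mixture of ReLU units of total weight $O(A(1+\|\omega\|_1)^2)$. The instances in Theorem 2 with $\beta=2$ are thus limits of ReLU networks of bounded norm. For that class and $N\asymp T$, the two theorems give the exponents $(1-o(1))/\sqrt K$ and $(2+o(1))/\sqrt K$.

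The barrier in Theorem 2 is not statistical. Let $\mathcal A$ consist of the matrices for which there are codes $f_1,\dots,f_T$ such that every row is a convex combination of zero and the vectors $(\cos(\langle\omega,f_t\rangle+\theta))_{t\le T}$, $(\omega,\theta)\in\mathcal N_K$. The codes range over a Euclidean $1/(2^JN)$-net of $[-1,1]^K$ of size $N^{O(1)}$. This is a multi-output autoencoder with free codes.

**Proposition 1.** *If $\mathcal M$ is replaced by $\mathcal G+\mathcal A$ in Algorithm 1, then Algorithm 2 has risk at most $C\kappa^2\sqrt{\log(NT)/\min(N,T)}$.*

A *vertical regression* has the form $\widehat Y_{it}(0)=\lambda_0+\sum_{j\le N_1}\lambda_jY_{jt}$, with weights that are arbitrary functions of the untreated data outside period $t$. A *horizontal regression* has the form $\lambda_0+\sum_{s\le T_1}\lambda_sY_{is}$, with weights that are arbitrary functions of the other units' untreated data. These classes include synthetic control, matching on pre-treatment histories, and regression on global or local principal components of the donors.

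**Proposition 2.** *Every vertical regression has risk at least $cN^{-2\beta/K}$, and every horizontal regression has risk at least $cT^{-2\beta/K}$, for a constant $c>0$.*

Finally, the square-root law is specific to one hidden layer.

**Proposition 3.** *Allow instead $\phi_i=\chi\circ\psi_i$ with $\chi\in\mathcal B_1^\beta$ and $\psi_i\in\mathcal B_K^\beta$. For some $c>0$ and all large $T$, every estimator of degree at most $T^c$ has worst-case risk at least $cT^{-2\beta(\beta+4)/K}$, even if its coefficients may depend on the true factors.*

This is a fixed-dimension analogue of the hardness results of Daniely and Vardi (2021). Unlike Theorem 2, it does not rely on the factors being latent.

## 3 Discussion of Limitations and Extensions

Theorems 1 and 2 determine the order of the exponent in $K$, but their leading constants differ by $\sqrt2$. We have not closed this gap. The hard instance uses half of the latent coordinates to prevent short relations among periods and the other half to prevent them among units. Sharing the coordinates appears to require exponential sum estimates that we do not have.

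Theorem 2 is unconditional for polynomial estimators. For all polynomial-time algorithms it is only evidence, and the low-degree heuristic has known counterexamples (Holmgren and Wein, 2021; Buhai et al., 2025). Our hard factor distribution has finite support, and we do not treat the restriction to bounded densities. The lower bounds concern individual cells, so averages over time may be easier.

TCR shows what polynomial time permits, but it is not a practical method and we report no experiments. The degree of its running time grows with $K$ and $P$. In square panels its guarantee beats Proposition 2 only when $K>16\beta$. Latent overlap replaces pervasiveness, so our assumptions and those of Zhou et al. (2025) are not nested. Adoption that responds to past shocks is not covered.

## References

- Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *JASA*.
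- Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*.
- Athey, S., Bayati, M., Doudchenko, N., Imbens, G. and Khosravi, K. (2021). Matrix completion methods for causal panel data models. *JASA*.
- Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.
- Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*.
- Barron, A. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning*.
- Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*.
- Bose, R. C. and Chowla, S. (1962). Theorems in the additive theory of numbers. *Comment. Math. Helv.*
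- Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. (2025). The quasi-polynomial low-degree conjecture is false. *FOCS*.
- Carpentier, A. and Verzelen, N. (2026a). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
- Carpentier, A. and Verzelen, N. (2026b). The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163.
- Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.
- Deaner, B., Hsiang, C.-W. and Zeleneev, A. (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.
- Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.
- Holmgren, J. and Wein, A. (2021). Counterexamples to the low-degree conjecture. *ITCS*.
- Kautz, W. and Singleton, R. (1964). Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*.
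- Lasserre, J. (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*
- Li, J. and Liu, A. (2021). Clustering mixtures with almost optimal separation in polynomial time. arXiv:2112.00706.
- Luo, Y. and Gao, C. (2023). Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.
- Mendes, V. C., et al. (2026). A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.
- Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*
- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
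- Xiang, Y., Zhang, T., Wang, X., Shojaie, A. and Simon, N. (2021). On the optimality of nuclear-norm-based matrix completion for problems with smooth non-linear structure. arXiv:2105.01874.
- Xiu, D. and Shen, Z. (2024). Deep autoencoders for nonlinear factor models: theory and applications. Working paper.
- Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.
- Zhou, G., Han, Y. and Yu, X. (2025). Covariate-adjusted deep causal learning for heterogeneous panel data models. arXiv:2505.20536.

## Appendix A: Proofs of the Main Results

### A.1 Preliminary

Unless stated otherwise, constants may depend on $\beta,K,P,a,\sigma$ and on the constants in $N_1\asymp N$ and $T_1\asymp T$.

Consider a complete array $Y=\mu+\varepsilon$ with fixed $\mu$ and independent centered noise of bounded sub-Gaussian norm. Define

$$
\operatorname{wd}(\mathcal M)=\frac1{NT}\,\mathbb E\sup_{M\in\mathcal M}|\langle\varepsilon,M\rangle|.
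$$

This width is subadditive under sums of sets. Suppose $\widehat M$ minimizes $\|Y-M\|_F^2$ over $\mathcal M$ to within one. Expanding the squares gives, for every $\bar M\in\mathcal M$,

$$
\frac{\mathbb E\|\widehat M-\mu\|_F^2}{NT}\le\frac{\|\bar M-\mu\|_F^2+1}{NT}+4\operatorname{wd}(\mathcal M). \tag{S.1}
$$

For a finite set $\mathcal S\subset[-1,1]^{N\times T}$, the sub-Gaussian maximal inequality gives

$$
\operatorname{wd}(\operatorname{conv}\mathcal S)\le C\sqrt{\log(2|\mathcal S|)/(NT)}. \tag{S.2}
$$

We use the following result of Schramm and Wein (2022, Theorem 2.2). Let $(x,X)$ be a bounded random element of $\mathbb R\times\mathbb R^d$, and let $Z\sim N(0,I_d)$ be independent of it. Every polynomial $f$ of degree at most $D$ satisfies

$$
\mathbb E\big(f(X+Z)-x\big)^2\ge\mathbb Ex^2-\sum_{\alpha\in\mathbb N_0^d,\ |\alpha|\le D}\frac{\operatorname{cum}_\alpha^2}{\alpha!}, \tag{S.3}
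$$

where $\operatorname{cum}_\alpha$ is the joint cumulant of $x$ together with $\alpha_j$ copies of each $X_j$. By the partition formula, a joint cumulant of $n$ variables bounded by $A$ has absolute value at most $(nA)^n$.

### A.2 Covariate Adjustment

Discarding the frequencies above $2^J$ changes $g_t$ by at most $1/N$. Rounding the others to $\mathcal N_P$ changes it by at most $1/N$ more. So the matrix $(g_t(X_i))$ is entrywise within $2/N$ of $\mathcal G$. The set $\mathcal G$ is the convex hull of at most $(|\mathcal N_P|+1)^T$ matrices, and (S.2) gives

$$
\operatorname{wd}(\mathcal G)\le C\sqrt{\log N/N}. \tag{S.4}
$$

### A.3 Proof of Theorem 1

Steps 1 and 2 concern a complete $N\times T$ array with fixed types.

**Step 1: Approximation.** Split the measure representing $\phi_i$ into the band $\|\omega\|\le1$, indexed by $j=0$, the bands $2^{j-1}<\|\omega\|\le2^j$ for $1\le j\le J$, and a remainder of mass at most $1/N$. Band $j$ has mass at most $2^{-(j-1)\beta}$.

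After division by $2^{-(j-1)\beta}$, its contribution to row $i$ is the mean of a probability distribution on the zero vector and on sinusoids of frequency at most $2^j$. Take this distribution as $\widetilde{\mathbb E}_i$. Lemma 1 provides a single $Q$ satisfying (2) and (3) for all $i$. Hence some $\bar M\in\mathcal M$ is entrywise within $3/N$ of $\mu$.

**Step 2: Estimation error.** The $r_j$ are bounded by a constant, and $2^{jK}/T^{r_j}\le1/N$. Lemma 2 gives

$$
\operatorname{wd}\big(\mathcal K(2^j,r_j)\big)\le CN^{-1/(4r_j)}\log(NT).
$$

Put $y=jK\log2+\log(NT)$, so that $r_j\le y/\log T$. By the arithmetic–geometric mean inequality,

$$
2^{-j\beta}N^{-1/(4r_j)}\le(NT)^{\beta/K}\exp\Big\{-\frac{\beta y}{K}-\frac{\log N\log T}{4y}\Big\}\le\gamma.
$$

The same inequality gives $\sqrt{(\beta/K)\log N\log T}\le(\beta/K)\log T+\frac14\log N$, and thus $\gamma\ge N^{-1/4}$. Summing over the $O(\log N)$ bands and using (S.1) and (S.4),

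$$
\frac{\mathbb E\|\widehat M-\mu\|_F^2}{NT}\le C\gamma\log^2(NT). \tag{S.5}
$$

**Step 3: The missing cell.** Fix $(i,t)\in\mathcal D$. Consider a reference experiment on the subpanel in which $U_i\sim\Pi$, $V_t\sim\Xi$ and every outcome is untreated. Multiply every entry, including $(i,t)$, by $2B$, where the variables $B$ are independent Bernoulli$(1/2)$.

Given the types, the resulting array has mean $\mu$ and noise $(2B-1)\mu+2B\varepsilon$. These noise entries are independent, centered and sub-Gaussian, since the entries of $\mu$ are bounded by $2$. So (S.5) applies. Passing to the dimensions $(N_1+1,T_1+1)$ changes $\gamma$ only by a constant factor.

The rows and the columns of the reference experiment are exchangeable, and the random permutations make the procedure equivariant. All cells therefore have the same expected loss. Conditioning on $B_{it}=0$ at most doubles the expected loss at $(i,t)$, and the conditioned procedure is exactly Algorithm 2.

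Its conditional risk given $(U_i,V_t)$ is the same function in the reference and actual experiments. By Assumption 3, returning to the actual laws of $U_i$ and $V_t$ costs a factor of at most $\kappa^2$.

**Step 4: Running time.** Since the $r_j$ are bounded, Algorithm 1 minimizes a convex quadratic over a semidefinite set with polynomially many bounded variables. This set contains a ball of inverse-polynomial radius within its affine hull. To see this for $\mathcal K(R,r)$, take $Q=(1-\delta)T^{-r}\mathbf 1\mathbf 1^\top+\delta I$ with $\delta=T^{-r}/2$, and let each $\widetilde{\mathbb E}_i$ be a centered Gaussian law with a small inverse-polynomial variance. The ellipsoid method then returns the required point in polynomial time. ∎

### A.4 Proof of Theorem 2

Let the degree be $D\le T^c$, and put $D'=D+1$. The constant $c>0$ is chosen in Step 4.

**Step 1: Parameters.** Set

$$
\Lambda=(1+K^{-1/4})\sqrt{\tfrac{2\beta}K\log N\log T},\qquad K_0=\lceil K^{3/4}\rceil.
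$$

Choose a prime $p\in[e^{\Lambda/(2\beta)},2e^{\Lambda/(2\beta)}]$, and define

$$
h_T=\Big\lceil\frac{\log N}{2\Lambda}\Big\rceil,\quad h_N=\Big\lceil\frac{\log T}{2\Lambda}\Big\rceil,\quad m_T=\Big\lceil\frac{\log T}{\log p}\Big\rceil,\quad m_N=\Big\lceil\frac{\log N}{\log p}\Big\rceil.
$$

Let $K_1=h_Tm_T$ and $K_2=h_Nm_N+1$. Each is at most $\beta\log N\log T/\Lambda^2+C\sqrt K$, where $C$ depends only on $\beta$ and $a$. Therefore

$$
K_1+K_2\le\frac{K}{(1+K^{-1/4})^2}+2C\sqrt K\le K-K_0
$$

once $K\ge K_*$. We write a factor as $x=(z,u,v,x')$, with blocks $z,u,v$ of dimensions $K_0,K_1,K_2$ and leftover coordinates $x'$.

**Step 2: The prior.** We build $N$ unit types, indexed by $k$, and $T$ period types, indexed by $s$. Fix distinct $a_s\in\mathbb F_{p^{m_T}}$ and distinct $b_k\in\mathbb F_{p^{m_N}}$. View both fields as vector spaces over $\mathbb F_p$, and put

$$
\mathbf a_s=(a_s,\dots,a_s^{h_T})\in\mathbb F_p^{K_1},\qquad \mathbf b_k=(1,b_k,\dots,b_k^{h_N})\in\mathbb F_p^{K_2}.
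$$

The first entry of $\mathbf b_k$ occupies one coordinate. We represent $\mathbb F_p$ by $\{0,\dots,p-1\}$.

Take $z_s$, $q$ and $\eta$ from Lemma 3. Let $\psi$ be the vector of $K_2$ independent copies of the random function given there. Then $\psi(z_s)=\eta\zeta_s/p$, where the integer vectors $\zeta_s$ are uniform and $D'$-wise independent modulo $p$. Independently, draw uniform $\theta_k\in\mathbb F_p$ and $\xi_k\in\mathbb F_p^{K_1}$ for each $k$. With $A=(2\pi\sqrt Kp/\eta)^{-\beta}$, define

$$
F^{(s)}=(z_s,\ \mathbf a_s/p,\ \psi(z_s),\ 0),\qquad
\phi^{(k)}(x)=A\cos\Big(2\pi\Big[\frac{\theta_k}p+\langle\xi_k,u\rangle+\frac{\langle\mathbf b_k,v\rangle}\eta\Big]\Big).
$$

The frequency of $\phi^{(k)}$ has norm at most $A^{-1/\beta}$, so $\phi^{(k)}\in\mathcal B_K^\beta$. The mean of a *cell* $(k,s)$ is

$$
\bar\mu_{ks}=A\cos(2\pi Z_{ks}/p),\qquad Z_{ks}=\theta_k+\langle\xi_k,\mathbf a_s\rangle+\langle\mathbf b_k,\zeta_s\rangle.
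$$

To obtain pervasiveness, add $K$ *anchor* types. Their loadings are the coordinates of $c_0H$, where $H(x)=(z,u,v-\psi(z),x')$. A coordinate function on $[-1,1]$ extends to a Schwartz function. By this and Lemma 3(b), the anchor loadings lie in $\mathcal B_K^\beta$ for a small constant $c_0$.

All periods draw their types uniformly. Each unit draws a uniform type $k$ with probability $1/2$, and a uniform anchor type otherwise. Take $g_t=0$, $X_i=0$ and standard Gaussian noise. For every value of $(\theta,\xi,\psi)$, Assumptions 1–3 hold with $\kappa=1$.

With probability tending to one, every anchor type is held by at least $N/(4K)$ units. Let $M^\star$ average within anchor types and divide by $c_0$. Let $\rho^\star(z,u,v,x')=(z,u,v+\psi(z),x')$, which inverts $H$ and is smooth by Lemma 3(b). Thus the factors are pervasive. Nevertheless the anchor means $c_0H(F^{(s)})=c_0(z_s,\mathbf a_s/p,0,0)$ do not depend on $(\theta,\xi,\psi)$.

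**Step 3: Vanishing cumulants.** Call $S\in\mathbb Z^{N\times T}$ a *check* if, with the convention $0^0=1$,

$$
\sum_sS_{ks}a_s^j=0\quad(k\in[N],\ 0\le j\le h_T),\qquad
\sum_kS_{ks}b_k^j=0\quad(s\in[T],\ 0\le j\le h_N). \tag{S.6}
$$

Suppose $S$ has at most $D'$ nonzero entries. Averaging over $\theta,\xi,\zeta$ shows that $\mathbb E\exp(2\pi\mathrm i\langle S,Z\rangle/p)$ is one if $S$ is a check and zero otherwise.

Call a multiset of cells $\alpha\in\mathbb N_0^{N\times T}$ *covered* if, for each cell $e$ in its support, some check $S$ has $S_e\ne0$ and $|S|\le\alpha$ entrywise. We claim that if $|\alpha|\le D'$, then the joint cumulant of the $\bar\mu_e$ with multiplicities $\alpha$ is zero unless $\alpha$ is covered or is supported on one cell.

Suppose a cell $e$ in the support has no such check. For $\alpha'\le\alpha$, expand the cosines in $\prod_{e'}\bar\mu_{e'}^{\alpha'_{e'}}$ into exponentials. Only terms with $S_e=0$ survive the expectation. Therefore

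$$
\mathbb E\prod_{e'}\bar\mu_{e'}^{\alpha'_{e'}}=\mathbb E\bar\mu_e^{\alpha'_e}\cdot\mathbb E\prod_{e'\ne e}\bar\mu_{e'}^{\alpha'_{e'}}.
$$

All moments entering the cumulant are thus the same as if $\bar\mu_e$ were independent of the other variables. If there are other variables, the cumulant vanishes. This proves the claim.

**Step 4: The risk.** The worst-case risk is at least the average risk under the prior. Condition on the type indices of all units and periods, which are independent of $(\theta,\xi,\psi)$. We may also give the estimator every $Y_{it}(0)$.

Let $\mathcal E$ be the event that no type $k$ and no type $s$ is drawn more than $\log(NT)$ times. Each count is binomial with mean at most one, so $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, each cell occurs in at most $w=\log^2(NT)$ panel entries.

Suppose $\mathcal E$ holds and the target entry corresponds to a cell $e$. The target has mean zero and second moment $A^2/2$. Anchor means are constants and contribute no cumulants. A multiset of $n$ cells containing $e$ arises from at most $w^{n-1}$ terms in (S.3). By Step 3, the conditional risk is at least $A^2/2-\Sigma_0-\Sigma(e)$, where

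$$
\Sigma_0=\sum_{n=2}^{D'}(wD'^2A^2)^n,\qquad
\Sigma(e)=\sum_{\substack{\alpha\ni e\text{ covered}\\|\alpha|\le D'}}(wD'^2A^2)^{|\alpha|}.
$$

Given that the target unit is not an anchor, $e$ is uniform. Lemma 4 yields

$$
\frac1{NT}\sum_e\Sigma(e)\le\frac{D'}{NT}\sum_{n\ge1}\big(CwD'^4A^2e^\Lambda\big)^n.
$$

By construction, $A^2e^\Lambda\le\eta^{2\beta}\le T^{-2\beta(\beta+4)/K_0}$. Also

$$
\log(1/A^2)\le\Lambda+2\beta(\beta+4)K^{-3/4}\log T+O(1), \tag{S.7}
$$

so $A^2\ge(NT)^{-1/2}$ for large $T$ if $K_*$ is large.

Choose $c$ so small that, as $T\to\infty$, we have $K_0D'\le q$, $D'<p$, $w^2D'^4\eta^{2\beta}\to0$ and $D'=o(\sqrt{NT})$. Then $\Sigma_0$ and the average of $\Sigma(e)$ are both $o(A^2)$. The average risk is at least $(1/4-o(1))A^2$. Since $\log T\le\sqrt{a\log N\log T}$, inequality (S.7) gives the stated bound. ∎

### A.5 Proofs of Propositions 1–3

**Proof of Proposition 1.** Truncate the frequencies, round them to $\mathcal N_K$, and round the factors to their net. This shows that $(\phi_i(F_t))$ is entrywise within $3/N$ of $\mathcal A$.

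Let $\mathcal S\subset\mathcal A$ consist of the matrices in which each row is a single sinusoid from the net, or zero. Then $\mathcal A\subset\operatorname{conv}\mathcal S$ and $\log|\mathcal S|\le C(N+T)\log N$. Apply (S.1), (S.2) and (S.4), followed by Step 3 of Section A.3. ∎

**Proof of Proposition 2.** Let $m\ge3$ be odd and $A=(2\pi m\sqrt K)^{-\beta}$. Take $mF_t$ and $\xi_i$ uniform on $\{0,\dots,m-1\}^K$ and $\theta_i$ uniform on $[0,2\pi]$, all independent. Put $\phi_i(x)=A\cos(2\pi\langle\xi_i,x\rangle+\theta_i)$, with $g_t=0$, $X_i=0$ and standard Gaussian noise.

For a vertical regression, choose the smallest such $m$ with $m^K\ge4N$, and condition on everything except the factor and noise of period $t$. With probability at least $1/2$, $\xi_i$ differs modulo $m$ from zero and from every $\pm\xi_j$, $j\le N_1$. On this event $\mu_{it}$ has conditional second moment $A^2/2$ and is orthogonal to $1$ and to all donor outcomes $Y_{jt}$. The risk is at least $A^2/4\asymp N^{-2\beta/K}$.

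For a horizontal regression, choose the smallest such $m$ with $m^K\ge2T$, and condition on everything except the loading and noise of unit $i$. With probability at least $1/2$, $F_t\ne F_s$ for all $s\le T_1$. On this event $\mu_{it}$ is orthogonal to $1$ and to all $Y_{is}$, $s\le T_1$. The risk is at least $A^2/4\asymp T^{-2\beta/K}$. ∎

**Proof of Proposition 3.** Apply Lemma 3 with $K_0=K$, $p=2$ and $D'=D+1$, where $D$ is the degree. Let $F_t$ be uniform on the points $z_s$, and let the $\psi_i$ be independent copies of $\psi$. Put $\chi(y)=A\cos(2\pi y/\eta)$ with $A=(\eta/2\pi)^\beta$. Take $g_t=0$, $X_i=0$ and standard Gaussian noise.

The values $\chi(\psi_i(z_s))$ are uniform on $\{\pm A\}$ and $D'$-wise independent over the pairs $(i,s)$. Condition on the factors. With probability tending to one, no point $z_s$ is drawn more than $\log(NT)$ times. Only cumulants supported on a single pair survive in (S.3), so the conditional risk is at least $A^2-\Sigma_0$, with $\Sigma_0$ as in Section A.4. For small $c$ this is $(1-o(1))A^2\asymp T^{-2\beta(\beta+4)/K}$. ∎

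### A.6 Technical Lemmas

**Lemma 1.** *For any $F_1,\dots,F_T\in[-1,1]^K$, there is a matrix $Q$ satisfying (2) such that $u^{\otimes r}(u^{\otimes r})^\top\preceq3T^rQ$ for every $u=(\cos(\langle\omega,F_t\rangle+\theta))_{t\le T}$ with $\|\omega\|\le R$.*

*Proof.* Fix signs $\varsigma\in\{\pm1\}^r$. For a tuple $I=(t_1,\dots,t_r)$, let $x_I=\sum_l\varsigma_lF_{t_l}\in[-r,r]^K$. Let $f_I$ be the density of the Gaussian law with mean $x_I$ and covariance $R^{-2}$ times the identity. Put $f=\sum_If_I$ and

$$
Q^\varsigma_{II'}=\int\frac{f_I(z)f_{I'}(z)}{f(z)}\,dz.
$$

This matrix is positive semidefinite, has nonnegative entries and has unit row sums. Moreover,

$$
\operatorname{tr}Q^\varsigma\le\int\max_If_I(z)\,dz\le\Big(1+\frac{2rR}{\sqrt{2\pi}}\Big)^K\le(2rR)^K.
$$

The middle step integrates the supremum of the density over all centers in $[-r,r]^K$.

The Gaussian characteristic function gives $e^{\mathrm i\langle\omega,x_I\rangle}=e^{\|\omega\|^2/(2R^2)}\int e^{\mathrm i\langle\omega,z\rangle}f_I(z)\,dz$. For real $v$, the Cauchy–Schwarz inequality and $\int f=T^r$ imply

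$$
\Big|\sum_Iv_Ie^{\mathrm i\langle\omega,x_I\rangle}\Big|^2\le3\Big(\int\Big|\sum_Iv_If_I\Big|\Big)^2\le3T^r\,v^\top Q^\varsigma v.
$$

Finally, $(u^{\otimes r})_I$ is the average over $\varsigma$ of $e^{\mathrm i\theta\sum_l\varsigma_l}e^{\mathrm i\langle\omega,x_I\rangle}$. By Jensen's inequality, the average $Q$ of the matrices $Q^\varsigma$ has the required properties. ∎

**Lemma 2.** *With $C$ depending also on $r$,*

$$
\operatorname{wd}\big(\mathcal K(R,r)\big)\le C\Big(\sqrt{R^K/T^r}+N^{-1/2}\Big)^{1/(2r)}\log(NT).
$$

*Proof.* Let $M\in\mathcal K(R,r)$. For any $y_0\in\mathbb R$, the univariate polynomial $y^{2r}-y_0^{2r}-2ry_0^{2r-1}(y-y_0)$ is nonnegative, hence a sum of squares. Substitute $y=\langle\varepsilon_{i\cdot},u\rangle$ and $y_0=\langle\varepsilon_{i\cdot},M_{i\cdot}\rangle$, and apply $\widetilde{\mathbb E}_i$. With (3), this gives

$$
\langle\varepsilon_{i\cdot},M_{i\cdot}\rangle^{2r}\le\widetilde{\mathbb E}_i\langle\varepsilon_{i\cdot},u\rangle^{2r}\le3T^r(\varepsilon_{i\cdot}^{\otimes r})^\top Q\,\varepsilon_{i\cdot}^{\otimes r}.
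$$

Put $\Gamma=N^{-1}\sum_i\varepsilon_{i\cdot}^{\otimes r}(\varepsilon_{i\cdot}^{\otimes r})^\top$. The entries of $Q$ are nonnegative and sum to $T^r$. Jensen's inequality over $i$ therefore yields

$$
\Big(\frac{\langle\varepsilon,M\rangle}{NT}\Big)^{2r}\le3T^{-r}\langle Q,\Gamma\rangle\le3T^{-r}\|Q\|_F\|\mathbb E\Gamma\|_F+3\max_{I,I'}|\Gamma_{II'}-\mathbb E\Gamma_{II'}|.
$$

The eigenvalues of $Q$ lie in $[0,1]$, so $\|Q\|_F^2\le\operatorname{tr}Q\le(2rR)^K$. An entry $\mathbb E\Gamma_{II'}$ is bounded, and it vanishes if some period occurs exactly once in $(I,I')$. The remaining pairs involve at most $r$ distinct periods, so there are at most $CT^r$ of them. The first term is thus at most $C\sqrt{R^K/T^r}$.

For the second term, let $\ell=\log(NT)$. Each entry of $\Gamma$ averages $N$ independent products of $2r$ sub-Gaussian variables. By the Marcinkiewicz–Zygmund and Hölder inequalities, its centered $L^\ell$ norm is at most $C\ell^{r+1/2}N^{-1/2}$. Taking the maximum over $T^{2r}$ entries costs a factor $T^{2r/\ell}\le e^{2r}$.

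Both bounds are uniform in $M$. Take expectations and then the $2r$-th root, noting that $(r+1/2)/(2r)\le1$. ∎

The next lemma realizes table-based hashing (Kautz and Singleton, 1964; Siegel, 2004) by a smooth function.

**Lemma 3.** *Fix $K_0$. Let $p$ and $q$ be primes with $q\in[T^{1/K_0},2T^{1/K_0}]$, let $\eta=q^{-\beta-4}$, and suppose $K_0D'\le q$. For large $T$, there are distinct points $z_1,\dots,z_T\in[0,1]^{K_0}$ and a random function $\psi:\mathbb R^{K_0}\to[-1,1]$ such that:*

*(a) $\psi(z_s)=\eta\zeta_s/p$ for integers $\zeta_s$ that are uniform and $D'$-wise independent modulo $p$;*

*(b) $\psi\in\mathcal B_{K_0}^\beta$, and its partial derivatives of order at most $\beta+1$ are bounded by one.*

*Proof.* Choose distinct $y_s\in\{0,\dots,q-1\}^{K_0}$ and put $z_s=y_s/q$. For $1\le l\le L=K_0D'$, let $H_l(s)=\sum_jy_{sj}l^{j-1}\bmod q$. Draw tables $G_l:\mathbb F_q\to\{0,\dots,p-1\}$ with independent uniform entries, and set $\zeta_s=\sum_lG_l(H_l(s))$.

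Two different indices agree under $H_l$ for fewer than $K_0$ values of $l$. Within any set of at most $D'$ indices, each one therefore uses a table entry that none of the others uses. This gives the independence in (a).

Expand $G_l(h)=\sum_{k\in\mathbb F_q}\widehat G_l(k)e^{2\pi\mathrm ikh/q}$, where $|\widehat G_l(k)|\le p$. With $\omega_{kl}=2\pi(kl^{j-1}\bmod q)_{j\le K_0}$, define

$$
\psi(z)=\frac\eta p\operatorname{Re}\sum_{l,k}\widehat G_l(k)e^{\mathrm i\langle\omega_{kl},z\rangle}.
$$

Then $\psi(z_s)=\eta\zeta_s/p$. The coefficients have total modulus at most $\eta Lq\le q^{-\beta-2}$, and $\|\omega_{kl}\|\le2\pi q\sqrt{K_0}$. This gives (b) for large $q$. ∎

**Lemma 4.** *In the setting of Section A.4, suppose $p>\max(n,2h_T,2h_N)$. The number of covered multisets of size $n$ is at most $(Cn^2e^\Lambda)^n$.*

*Proof.* View a multiset as a bipartite multigraph with $n$ edges. Its row vertices are labeled injectively by unit types and its column vertices by period types. There are at most $n^{2n}$ unlabeled shapes. Fix a shape that admits a covered labeling. Write $d_x$ for the degree of a row vertex $x$ and $d_y$ for that of a column vertex $y$, counting multiplicities.

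*Degrees are large.* Suppose a nonzero row of a check had $\ell_1$ norm at most $2h_T$. By the equation with $j=0$ in (S.6), its positive and negative parts would have the same mass $k\le h_T$. They would define two disjoint multisets of $k$ field elements with equal power sums of orders $1,\dots,k$. Newton's identities rule this out, since $p>k$. Hence $d_x>2h_T$, and likewise $d_y>2h_N$.

*Many labels are forced.* Fix an order of the column vertices and label them in that order. Call $y$ *pinned* if it is among the last $h_T$ distinct neighbors of some row vertex $x$.

If $y$ is pinned by $x$, a check covering the edge $xy$ supplies integers $c_{y'}$, indexed by the neighbors of $x$, such that $c_y\ne0$ and

$$
\sum_{y'}c_{y'}a_{y'}^j=0\qquad(1\le j\le h_T).
$$

Here $a_{y'}$ is the field element attached to the label of $y'$. Each $|c_{y'}|$ is at most the multiplicity of $xy'$. So there are at most $3^{d_x}$ coefficient vectors, and nonzero coefficients are nonzero modulo $p$.

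Fix the coefficient vector and the labels preceding $y$. There remain $k\le h_T$ unknowns with nonzero coefficients, including $a_y$. They solve $k$ equations of degrees $1,\dots,k$. At a solution with distinct coordinates the Jacobian is a nonzero multiple of a Vandermonde determinant, so the solution is isolated over the algebraic closure. By Bézout's inequality there are at most $k!$ such solutions.

A vertex pinned by $x$ thus has at most $h_T!\,3^{d_x}$ possible labels. Each $x$ pins at most $h_T$ vertices, so the pinned vertices together contribute a factor of at most $C^n$. Every other column vertex has at most $T$ labels.

Under a uniformly random order, $y$ is pinned with probability at least $h_T/d_x$ for each neighbor $x$. This probability is then at least the average of $h_T/d_x$ over the $d_y$ edges at $y$. So some order pins at least $\sum_{xy}h_T/(d_xd_y)$ vertices, where the sum runs over edges with multiplicity. The number of column vertices is $\sum_{xy}1/d_y$.

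*Counting.* The restrictions just derived do not involve the row labels, and the symmetric argument applies to the row vertices. The number of covered labelings of the shape is therefore at most

$$
C^n\exp\sum_{xy}\Big[\frac{\log N}{d_x}+\frac{\log T}{d_y}-\frac{h_T\log T+h_N\log N}{d_xd_y}\Big].
$$

Put $\lambda=\log N/(\Lambda d_x)$ and $\lambda'=\log T/(\Lambda d_y)$. The degree bounds give $\lambda,\lambda'\le1$. The definitions of $h_T$ and $h_N$ give $h_T\log T+h_N\log N\ge\log N\log T/\Lambda$. Each bracket is therefore at most

$$
\Lambda(\lambda+\lambda'-\lambda\lambda')=\Lambda\big(1-(1-\lambda)(1-\lambda')\big)\le\Lambda.
$$

Summing over the shapes completes the proof. ∎
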